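# Margin Error and Capacity of Multi-Class Linear Systems with Many Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

Two kinds of guaranteed risk are available for a linear classifier with $Q$ categories. The first counts the parameters and grows with $Q$. The second depends on the ratio $A/\gamma$ between the Frobenius norm of the weights and the margin, and ignores the dimension $d$ of the inputs. Both can be too large by a power of $A/\gamma$ at the same time.

In this paper, we estimate the worst-case expected gap between the risk and the empirical margin risk, for inputs in the unit ball of $\mathbb R^d$, $d\ge2$, and $\gamma\le A/4$. Our upper and lower bounds match up to constants when $d$ is fixed. In general, they differ by a factor $O(\ln(2+\min\{d,\ln Q\}))$. In fixed dimension, the capacity stops growing when $Q$ reaches $(A/\gamma)^{2(d-1)/(d+3)}$, and it is then of exactly that order. We also show that the covering numbers used by Elisseeff, Guermeur and Paugam-Moisy cannot yield this rate. For Gaussian and polynomial kernels on a cube of fixed dimension $n$, and small $\gamma/A$, we obtain the exponent $2n/(n+4)$ up to logarithmic factors.

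## 1 Introduction

The dependence of a guaranteed risk on the number of categories is a basic question in multi-class discriminant analysis. Elisseeff, Guermeur and Paugam-Moisy [11] bound the risk of a vector-valued model by its empirical margin risk plus a control term involving a covering number. Their main example is the linear model on $\mathbb R^d$ under the constraint $\sum_{k<l}\|w_k-w_l\|^2\le 1/2$, which underlies multi-class support vector machines. They bound the logarithm of its covering number by $Qd\ln(\sqrt2Q/\gamma)$. We ask how far the resulting control term can be improved, by any method.

The framework is the following. A sample $s_m$ consists of $m$ independent draws from a distribution $P$ on $\mathcal X\times\{1,\dots,Q\}$, with $Q\ge2$. For $h:\mathcal X\to\mathbb R^Q$, the canonical function of [11] is
$$\Delta h_y(x)=\tfrac12\Big(h_y(x)-\max_{l\ne y}h_l(x)\Big).$$
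The risk is $R(h)=P(\Delta h_y(x)\le0)$, so that ties are errors. The margin risk is $R^\gamma(h)=P(\Delta h_y(x)<\gamma)$, and $R^\gamma_{s_m}(h)$ is its empirical counterpart. Let $B_d$ be the Euclidean unit ball. Except in Section 6, we study
$$\mathcal H=\Big\{h:\ h_k(x)=\langle w_k,x\rangle,\ \sum_{k=1}^Q\|w_k\|^2\le A^2\Big\},\qquad \mathcal X=B_d .$$
The letters $c,C$ denote positive absolute constants which may change from line to line. Questions of measurability are left aside.

The answer is governed by the number
$$N=(A/\gamma)^{2(d-1)/(d+3)}.$$
Its origin is geometrical. If $q$ categories share the norm budget, their vectors have length about $A/\sqrt q$. About $(A/(\gamma\sqrt q))^{(d-1)/2}$ vectors of this length can each win somewhere with margin $\gamma$. The two counts agree at $q=N$.

Section 2 reviews the known estimates. Section 3 states the main theorem and proves the upper bound, and Section 4 constructs the examples giving the lower bound. Section 5 draws the consequences for the model of [11] and for arbitrary learning rules. Section 6 treats kernel machines.

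## 2 Margin and capacity for multi-class discrimination

The best distribution-free control term is measured by the following quantity.

**Definition 1 (Generalization gap)**
$$G_m=\sup_P\ \mathbb E\sup_{h\in\mathcal H}\big(R(h)-R^\gamma_{s_m}(h)\big).$$

By the bounded differences inequality, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy
$$R(h)\le R^\gamma_{s_m}(h)+G_m+\sqrt{\ln(1/\delta)/(2m)}.$$
We say that the capacity is at most $\kappa$ when $G_m\le C\sqrt{\kappa/m}$ for all $m$. Lower bounds will come from a variant of the margin graph dimension of [12].

**Definition 2 (Shattering)** *Labelled points $(x_i,y_i)$ are $\gamma$-shattered if, for every set $T$ of indices, some $h\in\mathcal H$ has $\Delta h_{y_i}(x_i)\ge\gamma$ for $i\in T$ and $\Delta h_{y_i}(x_i)\le0$ for $i\notin T$. The largest size of such a set is denoted by $S_\gamma$.*

Earlier estimates are of two types. Without a margin, the Natarajan dimension of the linear model is of order $dQ$ [7], and its exact value has recently been computed [17]. Unions of $k$ half-spaces have VC dimension of order $dk\ln k$ for $d\ge4$ [6]. These results do not take the norm constraint into account. With a margin, Lei *et al.* [16] bound the capacity by $(A/\gamma)^2$ up to logarithmic factors. Attias and Kontorovich [2] give both types of estimate for the fat-shattering dimension of maxima of affine functions.

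Together, these results give $\min\{dQ,(A/\gamma)^2\}$ up to logarithms. The entropy of convex bodies [4, 9] suggests a third quantity, $(A/\gamma)^{(d-1)/2}$. The exponent of $N$ is smaller than both $2$ and $(d-1)/2$ for every $d\ge2$. For instance, if $d=5$ and $Q\ge(A/\gamma)^2$, all these quantities are at least $(A/\gamma)^2$, whereas $N=A/\gamma$.

We use symmetrization, contraction, the Sauer–Shelah lemma and the Johnson–Lindenstrauss lemma in their standard forms. We also use the bound $C\sqrt{vm}$ on the expected supremum of a Rademacher sum over a class of sets of VC dimension at most $v$ (see [3]). The only specialized tool is the following theorem.

**Theorem 1 (Arya, da Fonseca and Mount [1])** *Let $K\subset\mathbb R^d$ be a convex body with centroid at the origin, and let $0<\epsilon\le1$. Then $K$ is covered by at most $C^d\epsilon^{-(d-1)/2}$ sets $a+E$, where each $E$ is a convex body with $E=-E$ and $a+2E\subset(1+\epsilon)K$.*

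## 3 Bounds for the generalization error

**Theorem 2** *Let $d,Q\ge2$ and $0<\gamma\le A/4$. Put $\ell=2+\min\{d,\ln Q,\ln N\}$ and*
$$D=\begin{cases}\min\{Q,N\}&\text{if } d\le3,\\[1mm] dQ\,\ln\Big(1+\min\Big\{Q,\dfrac{\ell N}{dQ}\Big\}\Big)&\text{if } d\ge4.\end{cases}$$
*Then, for all $m\ge1$,*
$$\frac{c}{\ln\ell}\,\min\Big\{1,\sqrt{D/m}\Big\}\ \le\ G_m\ \le\ C\min\Big\{1,\sqrt{D/m}\Big\}.$$
*The factor $\ln\ell$ can be omitted when $N\ge\ell dQ$.*

For fixed $d\ge4$, the capacity thus has three regimes, each known up to constants depending only on $d$.

| Number of categories | Order of the capacity |
|---|---|
| $2\le Q\le\sqrt N$ | $Q\ln Q$ |
| $\sqrt N\le Q\le N$ | $Q\ln(2N/Q)$ |
| $Q\ge N$ | $N$ |

**Proof of the upper bound**

By scaling, assume $A=1$. From now on, write $n=d-1$ and $\zeta=\ell N/(dQ)$. Note that $\gamma^{-2}=N^{1+4/n}$. The proof has five steps.

**Surrogate classifiers**

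Call *palette* of a function $\tilde h:\mathcal X\to\mathbb R^Q$ the set of its distinct components. The first lemma shows that only the palette has to be described, and not the categories to which its elements are assigned. It holds for any family $\mathcal H$. It uses the Rademacher bound for relative entropy balls of [13]; randomization is also combined with contraction in [15].

**Lemma 1** *Let $\pi$ be a distribution on palettes with at most $q$ elements. Suppose that each $h\in\mathcal H$ has a random surrogate $\tilde h$ whose palette has a law $\rho_h$ with $\mathrm{KL}(\rho_h\|\pi)\le\kappa$. Suppose also that*
$$f_h(x,y)=\Pr\big(\Delta\tilde h_y(x)\le\gamma/2\big)$$
*is at least $3/4$ when $\Delta h_y(x)\le0$, and at most $1/4$ when $\Delta h_y(x)\ge\gamma$. Then the capacity is at most $q+\kappa$.*

**Proof** Let $\psi(t)$ be $2t-1/2$ clipped to $[0,1]$. Then
$$\mathbb 1_{\{\Delta h_y(x)\le0\}}\le\psi(f_h(x,y))\le\mathbb 1_{\{\Delta h_y(x)<\gamma\}}.$$
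By symmetrization and contraction, it suffices to bound $\mathbb E_\sigma\sup_h\sum_i\sigma_if_h(x_i,y_i)$ by $C\sqrt{(q+\kappa)m}$, for a fixed sample and independent random signs $\sigma_i$.

Fix a palette $V$. The sets
$$\Omega_v=\{x:\ v(x)>v'(x)+\gamma\text{ for all }v'\in V\setminus\{v\}\},\qquad v\in V,$$
are disjoint. If $\tilde h$ has palette $V$, the set $\{(x,y):\Delta\tilde h_y(x)>\gamma/2\}$ is the union of the sets $\Omega_v\times\{y\}$ for which $y$ is the only category using $v$. Two points with inputs in the same $\Omega_v$ are never separated if their labels agree, and never both included if their labels differ. Hence these sets, and their complements, have VC dimension at most $q$.

Let $Z_V$ be the supremum of $\sum_i\sigma_i\mathbb 1_{\{\Delta\tilde h_{y_i}(x_i)\le\gamma/2\}}$ over all $\tilde h$ with palette $V$. Then $\mathbb EZ_V\le C\sqrt{qm}$. Bounded differences give $\mathbb Ee^{\lambda(Z_V-\mathbb EZ_V)}\le e^{\lambda^2m/2}$. For $\lambda>0$, the variational formula for relative entropy gives
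$$\sum_i\sigma_if_h(x_i,y_i)\le\int Z_V\,d\rho_h\le C\sqrt{qm}+\frac1\lambda\Big(\kappa+\ln\int e^{\lambda(Z_V-\mathbb EZ_V)}d\pi\Big).$$
The right-hand side does not depend on $h$. By Jensen's inequality, its expectation is at most $C\sqrt{qm}+\kappa/\lambda+\lambda m/2$. Optimizing in $\lambda$ ends the proof. ∎

**Quantization of the weights**

A score needs to be accurate only where it is close to the largest one. For a compact set $W$, write $F_W(x)=\max_{w\in W}\langle w,x\rangle$.

**Lemma 2** *Let $\eta>0$ and $q\in\{1,2,\dots\}\cup\{\infty\}$. There is a finite family $\mathcal V$ of finite sets with the following property. Every nonempty finite $W\subset B_d$ with $|W|\le q$ admits a map $w\mapsto v(w)$, whose image is a member of $\mathcal V$, such that*
$$|\langle w-v(w),x\rangle|\le\tfrac18\big(F_W(x)-\langle w,x\rangle\big)+\eta\qquad(w\in W,\ x\in B_d).\tag{1}$$
*Moreover:*

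*(a) if $q<\infty$, then $\ln|\mathcal V|\le Cdq\ln(2+q^{-2/n}/\eta)$;*

*(b) if $q=\infty$, then $\ln|\mathcal V|$ and the sizes of the members of $\mathcal V$ are at most $1+(C/\eta)^{n/2}$.*

**Proof** If $\eta\ge1$, take $v=0$. Otherwise, halving $\eta$ if necessary, assume $\eta\le1/2$.

We first attach a dictionary to a convex body $K\subset B_d$ and parameters $\epsilon\le2$, $\theta\le1$. Apply Theorem 1 about the centroid of $K$, with parameter $\epsilon/2$. The pieces satisfy $a+2E\subset K+\epsilon B_d$. If $w\in a+E$, then $w+E\subset K+\epsilon B_d$, and so
$$F_E(x)\le F_K(x)-\langle w,x\rangle+\epsilon\qquad(x\in B_d).$$
In each $K\cap(a+E)$, choose a $\theta$-net of size at most $(3/\theta)^d$ for the norm with unit ball $E$. The union of these nets is the dictionary. It has at most $(C/\theta)^d\epsilon^{-n/2}$ elements, and every $w\in K$ has a representative $v$ in it with
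$$|\langle w-v,x\rangle|\le\theta\big(F_K(x)-\langle w,x\rangle+\epsilon\big)\qquad(x\in B_d).\tag{2}$$

Call $K$ an *$\epsilon$-hull* of $W$ if $W\subset K\subset B_d$ and $F_K\le F_W+\epsilon$ on $B_d$. The ball $B_d$ is always a $2$-hull. Given an $\epsilon$-hull, use (2) with $\theta=1/8$, and let $V$ be the set of representatives of $W$. Then $|F_V-F_W|\le\epsilon/4$ on $B_d$. Thus $(\operatorname{conv}V+\frac\epsilon4B_d)\cap B_d$ is an $\epsilon/2$-hull, and it is determined by a subset of the dictionary.

Iterate this from $\epsilon=2$, sum the geometric series, and use $d\le2n$. For each $\epsilon\le2$, we obtain a family of at most $\exp((C_1/\epsilon)^{n/2})$ bodies containing an $\epsilon$-hull of every $W$. Here $C_1\ge1$ is absolute. For $\epsilon=2$, one body suffices.

Now let $4\eta\le\epsilon\le2$. Applied to an $\epsilon$-hull with $\theta=\eta/(2\epsilon)$, inequality (2) implies (1). The dictionary has size at most $(C\epsilon/\eta)^d\epsilon^{-n/2}$. Taking $\epsilon=4\eta$ and all subsets of the dictionaries proves (b).

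For (a), take $\epsilon=\min\{2,\max\{4\eta,C_1q^{-2/n}\}\}$. There are at most $e^q$ hulls, and $\epsilon^{-n/2}\le q$. Each dictionary therefore has at most $(e(C\epsilon/\eta)^d)^q$ subsets of size at most $q$. This proves (a). ∎

**The estimate for small dimensions**

We show that, for every $d$, the capacity is at most
$$dQ\ln(1+N/Q).\tag{3}$$
Sort the weight vectors by decreasing norm. The vector of rank $i$ has norm at most $i^{-1/2}$. Choose $J$ with $C_2N\le2^J<2C_2N$, where $C_2$ is a large absolute constant. For $j<J$, group $j$ consists of the ranks in $[2^j,2^{j+1})$. Group $J$ consists of all remaining ranks.

Multiply each nonempty group $j$ by $2^{j/2}$ and apply Lemma 2 with $\eta_j=2^{j/2}\gamma/4$. Use $q=2^j$ for $j<J$, and $q=\infty$ for the last group. Scaling back gives a deterministic surrogate with
$$|\tilde h_k-h_k|\le\tfrac18(F-h_k)+\gamma/4,\qquad F=\max_lh_l .$$
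If $\Delta h_y(x)\ge\gamma$, then at $x$ we have $\tilde h_y\ge F-\gamma/4$ and $\tilde h_l\le F-3\gamma/2$ for $l\ne y$. Hence $\Delta\tilde h_y(x)>\gamma/2$. If $\Delta h_y(x)\le0$, some $l\ne y$ has $\tilde h_l\ge F-\gamma/4$, while $\tilde h_y\le F+\gamma/4$. Hence $\Delta\tilde h_y(x)\le\gamma/4$.

It remains to count the palettes. We have $2^{-2j/n}/\eta_j=4(N/2^j)^{1/2+2/n}$, and $(C/\eta_J)^{n/2}\le N$ if $C_2$ is large enough. The last group is empty unless $Q\ge N$. So each palette has at most $C\min\{Q,N\}$ elements, and the logarithm of the number of palettes is at most
$$C\min\{Q,N\}+Cd\sum_{2^j\le\min\{Q,2^J\}}2^j\ln(2+N/2^j)\le CdQ\ln(1+N/Q).$$
Lemma 1, with $\pi$ uniform, gives (3). When $d\le\ln\min\{Q,N\}$, we have $\zeta\ge N/Q$, so the capacity is at most $dQ\ln(1+\zeta)$.

**The estimate for large dimensions**

We now reach the same conclusion when $d>\ln\min\{Q,N\}$, using Gaussian perturbations as in [14]. Put
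$$q=\min\{Q,\lceil16/\gamma^2\rceil\},\qquad \tau^2=\frac{\gamma^2}{32\ln(8q)}.$$
Add independent centred Gaussian vectors of covariance $\tau^2I$ to the $q$ longest weight vectors. Replace the others, whose norms are at most $\gamma/4$, by zero. At any given $x$, with probability at least $3/4$, no score changes by more than $\gamma/4$. The condition on $f_h$ in Lemma 1 follows.

The relative entropy of the $q$ perturbed vectors with respect to the centred Gaussian law of covariance $(\tau^2+1/(dq))I$ on $\mathbb R^{dq}$ is at most
$$\kappa=\frac{dq}2\ln\Big(1+\frac1{dq\tau^2}\Big).$$
Passing to palettes cannot increase it. The palettes have at most $q+1\le C\kappa$ elements. Since $q\le\min\{Q,17N^5\}$, we have $\ln(8q)\le C\ell$. As $u\mapsto u\ln(1+b/u)$ is increasing for $b>0$,
$$\kappa\le CdQ\ln(1+\zeta N^{4/n}).$$
If $N\le Q$, then $N^{4/n}\le e^8$. Otherwise $Q^{4/n}\le e^8$ and $N\le dQ\zeta$, so that $N^{4/n}\le C\max\{1,\zeta\}^4$. In both cases, $\kappa\le CdQ\ln(1+\zeta)$.

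**Estimates without margin**

The capacity is also at most the VC dimension $p$ of the sets $\{(x,y):\Delta h_y(x)>0\}$. A trace on $p$ points is determined by which of $pQ$ linear forms on $\mathbb R^{dQ}$ are positive. Thus $p<d$ or $2^p\le(ep/d)^{dQ}$, and so $p\le CdQ\ln(1+Q)$. This completes the case $d\ge4$.

Let $d\le3$. A category $y$ can win strictly only if $w_y$ is a vertex of $\operatorname{conv}\{w_k\}$ used by no other category. Its region is then cut out by $e_y\ge1$ open homogeneous half-spaces, one for each adjacent vertex. Put $e_y=0$ for the other categories. The graph of the polytope is planar, so $\sum_ye_y\le6Q$, and there are at most $2^{7Q}$ sequences $(e_y)$.

Intersections of $e$ half-planes have VC dimension at most $2e+1$. By central projection, the same holds for $e$ open homogeneous half-spaces of $\mathbb R^3$. Applying the Sauer–Shelah lemma to each label separately gives
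$$2^p\le2^{7Q}\sum_{i\le13Q}\binom pi .$$
Hence $p\le CQ$. Since (3) is at most $3N$, the upper bound is proved. ∎

## 4 How to build shattered sets

We first note that
$$G_m\ge c\min\Big\{1,\sqrt{S_\gamma/m}\Big\}.\tag{4}$$
Indeed, $S_\gamma\ge2$: take two basis vectors $e_1,e_2$ with label 1, the weights $w_1=-w_2=2\gamma(\pm e_1\pm e_2)$, and all other weights zero. Let $P$ be uniform on $p\ge2$ shattered points, with empirical frequencies $\hat p_i$. Misclassifying exactly the points with $\hat p_i<1/p$ gives a gap $\frac12\sum_i|\hat p_i-1/p|$. A centred binomial variable $Z$ of variance $v$ has $\mathbb EZ^4\le3v^2+v$. Hölder's inequality then gives $\mathbb E|Z|\ge v/\sqrt{3v+1}$, and (4) follows.

### 4.1 General approach

**Definition 3 (Block)** *Let $0<\eta\le1$. An $(n_0,k,p,\eta)$-block consists of $p$ points $(\xi_i,y_i)\in B_{n_0}\times\{1,\dots,k\}$ with the following property. For every set $T$ of indices, there are $k$ affine functions $g_l(\xi)=\langle\omega_l,\xi\rangle+\beta_l$, with $\|\omega_l\|,|\beta_l|\le1$, such that $g_{y_i}(\xi_i)-\max_{l\ne y_i}g_l(\xi_i)$ is at least $\eta$ for $i\in T$ and at most $0$ otherwise.*

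**Lemma 3** *Let $c_0=3072^{-2}$. If there is an $(n_0,k,p,\eta)$-block with $1\le n_0\le n$ and $k\le\min\{Q,c_0\eta^2N\}$, then*
$$S_\gamma\ge c\,\frac pk\,\min\Big\{\frac{dQ}{n_0},\ \eta^2N\Big\}.$$

**Proof** The construction has three steps.

**1 - Orthogonal copies**

For $1\le j\le j_0=\max\{1,\lfloor n/(n_0+1)\rfloor\}$, there is an $(n,k,jp,\eta/(2\sqrt j))$-block. For $j=1$, pad with zeros. Otherwise, place the points $(\xi_i,1)/\sqrt2$ in each of $j$ orthogonal copies of $\mathbb R^{n_0+1}$. As slope of category $l$, concatenate the $j$ vectors $(\omega_l,\beta_l)$ required by the copies and divide by $\sqrt{2j}$. Use intercept zero.

**2 - Translated copies**

Let $M\ge1$ be an integer and $\tau=M^{-1/n}/8$. By a volume argument, $\frac12B_n$ contains $M$ centres $a$ at mutual distances at least $4\tau$. Around each centre, put a copy $a+\tau\xi_i$ of the preceding block, with $k$ categories of its own. If this copy requires the functions $g_l$, use
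$$g_{a,l}(\xi)=\tfrac12\big(2\langle a,\xi\rangle-\|a\|^2+\tau^2g_l(u)\big),\qquad u=(\xi-a)/\tau .$$
These functions have slopes and intercepts bounded by 1, and
$$2g_{a,l}(\xi)-\|\xi\|^2=\tau^2\big(g_l(u)-\|u\|^2\big).$$
On the copy at $a$, we have $\|u\|\le1$, and this expression is at least $-3\tau^2$. On the other copies, $\|u\|\ge3$, and it is at most $-5\tau^2$. The copies therefore do not interfere. We obtain an $(n,Mk,Mjp,\eta')$-block with $\eta'=\eta M^{-2/n}/(256\sqrt j)$.

**3 - Return to the linear model**

Assume $Mk\le Q$. Map each point $\xi$ to $x=(\xi,1)/\sqrt2$, and each affine function to
$$w=A\,(\omega,\beta+3)/\sqrt{17Mk}.$$
Give weight zero to the unused categories. The norm constraint holds. Since $g+3\ge1$ on $B_n$, the unused categories do not spoil the margin. The points are thus $\gamma$-shattered if $\gamma\le A\eta'/(12\sqrt{Mk})$, that is, if
$$(N/M)^{1+4/n}\ge jk/(c_0\eta^2).$$
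It suffices that $jM\le b$, where $b=c_0\eta^2N/k\ge1$. Take $j=\min\{j_0,\lfloor b\rfloor\}$ and $M=\min\{\lfloor Q/k\rfloor,\lfloor b/j\rfloor\}$. Then $jM\ge\frac12\min\{j_0\lfloor Q/k\rfloor,b\}$. Since $j_0\ge d/(8n_0)$, the lemma follows. ∎

### 4.2 Particular cases

The points $\xi=\pm1$, with label 1, $g_1\in\{\pm1,\pm\xi\}$ and $g_2=0$, form a $(1,2,2,1)$-block. Using $S_\gamma\ge2$ when $N<2/c_0$, we get
$$S_\gamma\ge c\min\{dQ,N\}.\tag{5}$$

The second block supplies the logarithm. It adapts the digit construction of Pach and Tardos [18], which is also used in [6]. What matters here is that its margin is only polynomially small.

**Lemma 4** *For $L\ge2$ even and $k=2^{L+1}$, there is a $(3,k,kL/16,k^{-24})$-block.*

**Proof** For $z\in\{0,1\}^L$, put $\lambda(z)=\sum_iz_i8^i$ and $\mu(z)=\sum_iz_i8^{-i}$. The points are indexed by the pairs $(j,z)$ with $j$ odd, $z_j=0$ and $z_{j+1}=1$. There are $kL/16$ of them.

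Each category receives a *site* $(u,v)\in\{0,1\}^L\times\{0,1\}^L$. Its cost at $(j,z)$ is $X^2+(Y-3/4)^2$, where
$$X=8^{-j}(\lambda(u)-\lambda(z)),\qquad Y=8^j(\mu(v)-\mu(z)).$$
The smallest cost wins. Call the site *near* $(j,z)$ if $u_i=z_i$ for $i>j$ and $v_i=z_i$ for $i<j$. A near site has $|X-u_j|\le1/7$ and $|Y-v_j|\le1/7$. Any other site has $\max\{|X|,|Y|\}\ge48/7$. Consequently, every site costs at least $36/49$, unless it is near and has $u_j=0$.

Half of the categories have the fixed sites $(z,z)$. The point $(j,z)$ is labelled by the category of $(z,z)$, whose cost is $9/16$. No other fixed site is near with $u_j=0$.

The remaining sites depend on the points to be misclassified. Define permutations $\pi_1,\dots,\pi_L$ of $\{0,1\}^L$ as follows. For even $j$, $\pi_j$ flips bit $j$. For odd $j$, whenever $(j,z)$ is to be misclassified, $\pi_j$ exchanges $z$ with the word differing from it in bit $j$; it fixes all other words. Use the $2^L$ sites $(u,v)$ with $v=\pi_L\circ\dots\circ\pi_1(u)$.

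The word reached before step $j$ is $(v_1,\dots,v_{j-1},u_j,\dots,u_L)$. By bijectivity, exactly one of these sites is near $(j,z)$ with $u_j=0$. There are two cases.

- If $(j,z)$ is to be misclassified, this site has $v_j=1$. Its cost is at most $1/49+(11/28)^2<9/16$.
- Otherwise it has $v_j=v_{j+1}=0$. Then $Y\le-1/8+1/56=-3/28$, and its cost is at least $36/49$.

Each point is therefore misclassified as required, or correctly classified with a gap of at least $36/49-9/16>1/6$.

Finally, up to a term depending only on the point, $-8^{2j}$ times the cost equals $\langle\omega,\xi\rangle+\beta$, with
$$\xi=\big(\lambda(z),\ 8^{4j},\ 8^{4j}(\mu(z)+\tfrac348^{-j})\big),\quad \omega=\big(2\lambda(u),-\mu(v)^2,2\mu(v)\big),\quad\beta=-\lambda(u)^2 .$$
All three have norm at most $\Gamma=2\cdot8^{4L}$. Divide $\xi$ and $\omega$ by $\Gamma$, and $\beta$ by $\Gamma^2$. The gap is then at least $\Gamma^{-2}\ge k^{-24}$. ∎

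The third block has a constant margin, at the price of a growing dimension. It is in the spirit of the lower bound of Eisenstat and Angluin [10] for unions, with the margin provided by the Hadamard code.

**Lemma 5** *Let $s\ge2$, $t=2^s-1$ and $k=8^{t(s-1)-1}$. There is an $(n_0,k+1,p,1/20)$-block with $n_0\le Cst$ and $p\ge ckt$.*

**Proof** Consider the $8k\cdot8^t$ linear maps $z:\mathbb F_2^s\to\mathbb F_2^{3t}$. A *point* is a linear map from one of the $t$ linear hyperplanes of $\mathbb F_2^s$ to $\mathbb F_2^{3t}$. There are $8kt$ points. A map $z$ *covers* its $t$ restrictions. Two distinct maps cover at most one common point, since two distinct hyperplanes span the space.

Draw $k$ maps uniformly and independently, and let $U$ be the set of covered points. Call a map *enclosed* if all its restrictions lie in $U$. If an enclosed map was not drawn, its restrictions are covered by $t$ different draws. For a given map, this event has probability at most $k^t(8k)^{-t}=8^{-t}$. The expected number of enclosed maps is thus at most $9k$.

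At least half of the sequences of draws therefore enclose at most $18k$ maps. Each resulting set $U$ comes from at most $(18k)^k$ sequences. Hence there are at least $\frac12(\frac49\,8^t)^k\ge2^{kt}$ different sets $U$ on $8kt$ points. By the Sauer–Shelah lemma, they shatter a set of $p\ge ckt$ points.

Represent maps and points by the normalized indicator vectors of their graphs. The inner product of a map and a point is $2^{-1/2}$ if the map covers the point. Otherwise it is at most $2^{-3/2}$, because they agree only on a proper subspace of the hyperplane.

The Johnson–Lindenstrauss lemma embeds these vectors in dimension $n_0\le Cst$, changing every inner product and squared norm by at most $1/10$. After division by $\sqrt2$, the vectors lie in $B_{n_0}$. The two kinds of inner product are then at least $0.3$ and at most $0.25$, respectively. Give all the points the label $k+1$, take $g_{k+1}=0.3$, and use the vectors of $k$ maps as the other slopes, with zero intercepts. The misclassified points are exactly those of $U$. ∎

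**Proof of the lower bound in Theorem 2**

For $d\le3$, use (4) and (5). Let $d\ge4$, and put $u=\min\{Q,N/(dQ)\}$. We claim that
$$S_\gamma\ge c\,dQ\ln(1+u)\qquad\text{and}\qquad S_\gamma\ge c\,\frac{\min\{dQ,\ell N\}}{\ln\ell}.\tag{6}$$

The first inequality follows from (5) when $u$ is bounded by an absolute constant. Otherwise, take the largest $k$ allowed in Lemma 4 with $k^{49}\le c_0u$. Then $\ln k\ge c\ln(1+u)$, Lemma 3 applies, and $\eta^2N\ge dQ$.

The second inequality follows from (5) when $\ell$ is bounded. Otherwise, take the largest $s$ in Lemma 5 with $st\le c_1\ell$, where $c_1$ is a small absolute constant. Then $n_0\le n$ and $k+1\le e^{\ell/2}\le\min\{Q,c_0N/400\}$. Lemma 3 gives $S_\gamma\ge c\min\{dQ,stN\}/s$, with $st\ge c\ell$ and $s\le C\ln\ell$.

If $N\ge\ell dQ$, then $\min\{Q,\zeta\}\le u^2$, and (6) gives $D\le CS_\gamma$. Otherwise $\zeta<\ell^2$, and
$$D\le\min\{\ell N,\ dQ\ln(1+\ell^2)\}\le CS_\gamma\ln^2\ell .$$
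Inequality (4) concludes the proof. ∎

## 5 Derived results

Centring the weights leaves $\Delta h$ unchanged and does not increase their total squared norm. For centred weights, $\sum_{k<l}\|w_k-w_l\|^2=Q\sum_k\|w_k\|^2$. The model of [11, Section 6.2] therefore corresponds to $A^2=1/(2Q)$. Although the bound given there increases with $Q$, the true capacity eventually decreases.

**Corollary 1** *Fix $d\ge2$. Let $A^2=1/(2Q)$, $2\le Q\le1/(32\gamma^2)$ and $Q_*=\gamma^{-(d-1)/(d+1)}$. Up to constants depending on $d$, the capacity is always at most $Q_*$. For $Q\ge Q_*$, it is of order $(Q\gamma^2)^{-(d-1)/(d+3)}$.*

**Proof** Here $N/Q$ is of order $(Q_*/Q)^\alpha$, with $\alpha=(2d+2)/(d+3)\in[1,2]$. The first claim follows from (3) and $\ln(1+v^\alpha)\le2v$. For $Q\ge Q_*$, Theorem 2 gives a capacity of order $N$. ∎

No better estimate of the covering number in [11] could give Theorem 2. That number, $\mathcal N_{\infty,1}$, is the size of a smallest $\gamma/2$-cover of the functions $\Delta h$ clipped to $[-\gamma,\gamma]$, on the worst set of $2m$ inputs. The metric takes the maximum over inputs of the $\ell_1$ distance over categories.

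**Proposition 1** *We have $\log_2\mathcal N_{\infty,1}\ge\min\{Q-2,\lfloor A^2/(4\gamma^2)\rfloor\}-1$.*

**Proof** Let $p$ be the minimum in the statement. Choose $p$ weights freely in $\{0,-2\gamma e_1\}$ and set the others to zero. At the input $e_1$, the vectors $\Delta h$ form a copy of $\{0,-\gamma\}^p$. An $\ell_1$ ball of radius $\gamma/2$ contains at most two of them. ∎

The saturation level $N$ also limits rules which do not rest on uniform convergence.

**Corollary 2** *Under the hypotheses of Theorem 2, every learning rule $s_m\mapsto\hat f$ satisfies*
$$\sup_P\Big(\mathbb ER(\hat f)-\inf_{h\in\mathcal H}R^\gamma(h)\Big)\ge c\min\Big\{1,\sqrt{\min\{dQ,N\}/m}\Big\}.$$
*For fixed $d$ and $Q\ge N$, minimizing $R^\gamma_{s_m}$ over $\mathcal H$ attains this order.*

**Proof** In the examples used for (5), either of two categories can be made to win at each input with the full margin. The three steps of Lemma 3 preserve this property. We thus have $p\ge\max\{2,c\min\{dQ,N\}\}$ inputs, each with two labels, such that every choice of labels is realized with margin $\gamma$.

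For distributions supported on these labelled points, $\inf_hR^\gamma(h)$ is the Bayes risk, and predicting a third label is useless. The classical lower bound $c\min\{1,\sqrt{p/m}\}$ on the excess risk over $p$ shattered inputs [8, Chapter 14] gives the first claim. A minimizer of $R^\gamma_{s_m}$ has expected excess at most $G_m$, which gives the second. ∎

## 6 Application to Mercer kernels

Let $H$ be a reproducing kernel Hilbert space on $\mathcal X=[0,1]^n$, and let $\mathcal H$ now be defined by $\sum_k\|h_k\|_H^2\le A^2$. We make two assumptions.

- The functions of the unit ball of $H$ are $C^2$, with uniformly bounded values, gradients and Hessians.
- At some interior point $a$, the vectors $(f(a),\nabla f(a))$, $f\in H$, span $\mathbb R^{n+1}$.

Let $\mathcal E(\epsilon)$ be one plus the logarithm of the $\epsilon$-covering number of this unit ball in the uniform norm.

**Theorem 3** *Under these assumptions, put $N=(A/\gamma)^{2n/(n+4)}$. There are constants $c_H,C_H>0$ such that, for $\gamma\le c_HA$ and all $Q\ge2$, $m\ge1$,*
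$$c_H\min\Big\{1,\sqrt{\frac{\min\{Q,N\}}m}\Big\}\le G_m\le C_H\sqrt{\frac{\min\{Q,N\}\,\mathcal E(\gamma/(4A))}m}.$$

The assumptions hold for the kernels $(1+\langle x,x'\rangle)^r$ with $r\ge1$ an integer, for which $\mathcal E(\epsilon)=O(\ln(1/\epsilon))$. They also hold for Gaussian kernels, for which $\mathcal E(\epsilon)=O(\ln^{n+1}(1/\epsilon))$ [19]. The capacity of these machines is thus at most polylogarithmic in $A/\gamma$ for two categories, and equal to $N$ up to logarithms for $Q\ge N$.

**Proof** Assume $A=1$. For the lower bound, choose $f_0,\dots,f_n\in H$ such that the vectors $(f_i(a),\nabla f_i(a))$ form the standard basis. The map $\xi=(f_1,\dots,f_n)/f_0$ is a local diffeomorphism at $a$. After multiplying $f_1,\dots,f_n$ by a constant, it maps a neighbourhood on which $f_0\ge1/2$ onto a set containing $B_n$. For every affine function $g$ of a block, $f_0\cdot(g\circ\xi+3)$ is a combination of the $f_i$ of norm at most $C_H$. Use these functions, suitably scaled, in Step 3 of Lemma 3. The $(1,2,2,1)$-block and the proof of (4) give the lower bound.

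For the upper bound, we first discard most categories, by the argument of Dudley [9] and Bronshtein and Ivanov [5]. Consider finitely many functions $h_k$ with gradients and Hessians bounded by $\rho$. Put $g_k=h_k+\rho\|x\|^2$ and $g=\max_kg_k$. Choose a maximizing index $k(x)$ at each $x$, and let $z(x)=\nabla g_{k(x)}(x)$. Strong convexity gives
$$g(x')\ge g(x)+\langle z(x),x'-x\rangle+\tfrac\rho2\|x-x'\|^2,$$
$$g_{k(x')}(x)\ge g(x')+\langle z(x'),x-x'\rangle+\tfrac\rho2\|x-x'\|^2 .$$
Adding and completing the square yields
$$g_{k(x')}(x)\ge g(x)-\|z(x)-z(x')\|^2/(4\rho).$$
The vectors $z(x)$ have norm at most $(1+2\sqrt n)\rho$. A $\sqrt{2\rho\gamma}$-net of them therefore selects at most $C_H(1+\rho/\gamma)^{n/2}$ functions whose maximum is everywhere within $\gamma/2$ of $\max_kh_k$.

Given $h\in\mathcal H$, retain its $\min\{Q,\lceil N\rceil\}$ components of largest norm. For the others we can take $\rho=C_HN^{-1/2}$, so the selection above has size at most $C_HN$. Make this selection once, and then again among the components not yet selected. Altogether, at most $C_H\min\{Q,N\}$ categories are retained. For each discarded $l$ and each $x$, two distinct retained categories have scores at least $h_l(x)-\gamma/2$.

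Round the retained components to a fixed uniform $\gamma/4$-net. Replace the discarded ones by a fixed constant lying below all elements of the net.

If $\Delta h_y(x)\ge\gamma$, then $y$ is retained and $\Delta\tilde h_y(x)\ge3\gamma/4$. If $\Delta h_y(x)\le0$, some retained $l\ne y$ has $h_l(x)\ge h_y(x)-\gamma/2$, so $\Delta\tilde h_y(x)\le\gamma/2$. The logarithm of the number of palettes is at most $C_H\min\{Q,N\}\mathcal E(\gamma/4)$. Lemma 1 completes the proof. ∎

## 7 Conclusion

In finite dimension, a norm constraint limits the number of categories which can win with a given margin. We have shown that this number determines the capacity of the multi-class linear model when categories are numerous. In each fixed dimension, and for $\gamma\le A/4$, the resulting control term is optimal up to constants for every number of categories and every sample size. Two gaps are not closed here: the factor $\ln\ell$ in Theorem 2 when the dimension grows, and the entropy factor in Theorem 3.
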